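# The slowest minimax rates under combined additive and multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $f$ on $\mathbb R^+$ is to be estimated from $n$ copies of $W=(X+V)U$ or of $T=XU+V$. Here $X$ has density $f$, the three variables are independent, and $U\in(0,1]$, $V\ge0$ have known but arbitrary laws. For the squared $\mathbb L^2$ loss on a Sobolev-Laguerre ball of index $s>1$, we determine exactly how slowly the minimax risk can decrease. A positive nonincreasing sequence $(\psi_n)$ is an eventual lower bound for some fixed pair of noises if and only if
$$\sum_n\frac{\log\log n}{n}\,\psi_n^{2/s}<\infty\ \text{ for }W,\qquad \sum_n\frac{\log\log\log n}{n\log n}\,\psi_n^{2/s}<\infty\ \text{ for }T.$$
Up to lower-order factors, the slowest rates are thus $(\log n)^{-s/2}$ and $(\log\log n)^{-s/2}$. Both occur with $U$ arbitrarily close to uniform. When $V$ is Gamma with integer shape, we also construct a noise $U$, with unbounded density, for which the risk is polynomial for $W$ and logarithmic for $T$.

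**Keywords.** Deconvolution. Laguerre basis. Lower bounds. Mellin transform. Multiplicative noise.

**MSC2020.** 62G07, 62C20.

## 1. Introduction

This paper asks how far density estimation for nonnegative variables can be extended to arbitrary noises. Let $X_1,\dots,X_n$ be i.i.d. with unknown density $f$ on $\mathbb R^+$. Let $(U_i)$ and $(V_i)$ be i.i.d. sequences with known laws, with $0<U_i\le1$ and $V_i\geq0$. The three sequences are independent.

The first model is
$$Y_i=X_iU_i,\qquad i=1,\dots,n.\tag{1}$$
For uniform $U_i$, this is the multiplicative censoring of Vardi (1989). Belomestny *et al.* (2016, corrected in 2017) give upper and lower bounds on Sobolev-Laguerre balls for beta noises. Wider families of noises are treated with the Mellin transform by Belomestny and Goldenshluger (2020) and Brenner Miguel *et al.* (2021). Their rates require this transform to have a prescribed polynomial or exponential decay on a vertical line.

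An additive noise can be inserted before or after the multiplication:
$$W_i=(X_i+V_i)U_i,\qquad i=1,\dots,n,\tag{2}$$
$$T_i=X_iU_i+V_i,\qquad i=1,\dots,n.\tag{3}$$
Comte and Genon-Catalot (2017) study both models for uniform $U_i$, building on the Laguerre deconvolution of Mabon (2017). Their estimators are defined for every density of $V_i$, and they point to other multiplicative noises as an extension. For purely additive noise, irregular characteristic functions are considered by Hall and Meister (2007), Delaigle and Meister (2011) and Belomestny and Goldenshluger (2021). Meister (2007) obtains logarithmic rates for very general additive noises by analytic continuation, when $f$ has compact support. We know of no rate for (1), (2) or (3) that covers every law of $U_i$.

We prove that a guarantee valid for all noises exists in each model, and we find the best one. It takes the form of a series test, which is necessary and sufficient. The test for (3) is the test for (1) and (2) with the sample size replaced by its logarithm. So the order of the two noises has an exponential effect on the number of observations that may be needed. The lower bounds rest on a construction of probability laws whose Mellin transforms have as many zeros as Jensen's inequality allows, up to a constant.

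Section 2 fixes the notation. Section 3 treats models (1) and (2), and Section 4 treats model (3). Section 5 compares the two orders for the same noises. Section 6 contains remarks, and Section 7 the proofs. Three classical inequalities are stated in the Appendix.

## 2. Laguerre spaces and minimax risks

### 2.1. Laguerre basis and Sobolev-Laguerre balls

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $\mathbb L^2(\mathbb R^+)$ and $\mathbb L^1(\mathbb R^+)$. The Laplace and Mellin transforms are
$$\mathcal Lh(z)=\int_0^\infty e^{-zx}h(x)\,dx,\qquad \mathcal Mh(\zeta)=\int_0^\infty x^\zeta h(x)\,dx,$$
and likewise for measures. The Laguerre functions $\varphi_k(x)=\sqrt2e^{-x}\sum_{j\le k}\binom kj(-2x)^j/j!$ form an orthonormal basis and satisfy $|\varphi_k|\le\sqrt2$. Put $a_k(h)=\int h\varphi_k$. We use the classical identities
$$\sum_{k\ge0}a_k(h)w^k=\frac{\sqrt2}{1-w}\,\mathcal Lh\Big(\frac{1+w}{1-w}\Big),\qquad |w|<1,\tag{4}$$
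$$\mathcal D\varphi_k=(2k+1)\varphi_k,\qquad\text{where }\ \mathcal Dh=-(xh')'+xh.\tag{5}$$

**Throughout, $s>1$ and $D>0$ are fixed.** We set
$$|h|_s^2=\sum_{k\geq0}k^sa_k^2(h),\qquad \mathcal F=\{f\text{ probability density on }\mathbb R^+:\ f\in\mathbb L^2,\ |f|_s^2\le D\}.$$
The density $e^{-x}$ has $|\cdot|_s=0$.

For $m\ge1$ and a function $H$ on $\mathbb R$, define $H^{[m]}(x)=x^{-1}H(\log(m/x))$. Then
$$\int H^{[m]}=\int H,\qquad \|H^{[m]}\|^2=m^{-1}\int e^tH^2(t)\,dt.\tag{6}$$
We say that $H$ is *of type* $(m,q)$ if $H\in C^q(\mathbb R)$ and $|H^{(l)}(t)|\le Cm^le^{-q|t|}$ for $0\le l\le q$, with $C$ independent of $m$.

**Lemma 2.1.** *Let $b=\min(s-1,1)/5$.*

1. *The quantities $\|f\|_\infty$ and $\int x^{2b}f(x)\,dx$ are bounded on $\mathcal F$.*
2. *If $H$ is of type $(m,q)$ with $q\ge s+3$, then $|H^{[m]}|_s^2\le Cm^{s-1}$.*

### 2.2. Risks and series conditions

A *noise pair* is any pair of laws for $U\in(0,1]$ and $V\in[0,\infty)$. No density or moment is assumed. For $O\in\{Y,W,T\}$, let
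$$R_n^O=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2,$$
where $\hat f$ ranges over the estimators based on $O_1,\dots,O_n$. A *rate* is a positive nonincreasing sequence. The two conditions on a rate $(\psi_n)$ are
$$\textbf{(A)}\quad\sum_{n\ge16}\frac{\log\log n}{n}\,\psi_n^{2/s}<\infty,\qquad\qquad \textbf{(B)}\quad\sum_{n\ge16}\frac{\log\log\log n}{n\log n}\,\psi_n^{2/s}<\infty .$$

For $0<\varepsilon\le1$, we call $U$ *$\varepsilon$-uniform* if it has a nonincreasing density on $[0,1]$ bounded by $1+\varepsilon$. Its total variation distance to the uniform law is then at most $\varepsilon$.

**Remark 2.1.** For exactly uniform $U$, the estimators of Comte and Genon-Catalot (2017) apply two matrices to the empirical Laguerre coefficients. The first, $\mathbf H_m$, has norm $O(m)$. The second, $\mathbf V_m^{-1}$, is triangular Toeplitz, and its entries are Taylor coefficients at $0$ of $1/\mathbb Ee^{-V(1+w)/(1-w)}$. Its norm is therefore at most $C^m$. Taking $m$ equal to a small multiple of $\log n$ gives the bound $O((\log n)^{-s})$ in both models (2) and (3), for every $V$. This is the benchmark for what follows.

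## 3. Slowest rates when the $Y_i$'s or the $W_i$'s are observed

Model (1) is the case $V=0$ of model (2).

**Theorem 3.1.**

1. *For every noise pair, the sequence $(R_n^W)$ satisfies* (A). *Moreover,*
$$R_n^W=o\big((\log n\,\log\log n)^{-s/2}\big).$$
2. *Let $V=0$, or let $V$ have a Gamma law $\Gamma(r,\lambda)$ with $r\geq 1$ an integer. For every rate $(\psi_n)$ satisfying* (A) *and every $\varepsilon\in(0,1]$, there is an $\varepsilon$-uniform $U$ such that $R_n^W\ge\psi_n$ for all large $n$.*

The noise in part 2 does not depend on $n$. As an example, $(\log n)^{-s/2}(\log\log n)^{-a}$ is an eventual lower bound for some noise pair if and only if $a>s$. In particular, the bound of Remark 2.1 can fail after an arbitrarily small change in the law of $U$, although the new law is known.

The noise is assembled from the following blocks.

**Proposition 3.1.** *Let $p>0$. There are positive constants $c,C,m_0$, depending only on $p$, with the following property. Let $m\ge m_0$ and $m^{3/2}\le N\le cm^2$. Let $\zeta_1,\dots,\zeta_N$ satisfy $\operatorname{Re}\zeta_k=p$ and $|\operatorname{Im}\zeta_k-m|\le\sqrt m$. Then there is a random variable $\xi\ge0$ such that*
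$$\mathbb Ee^{-\zeta_k\xi}=0\quad(1\le k\le N),\qquad \mathbb Ee^{\xi}\le\exp(CN/m^2).$$

**Remark 3.1.** For distinct points, the order $N/m^2$ is optimal. Indeed, Jensen's inequality for the half-plane gives
$$1/\mathbb Ee^{\xi}\le\mathbb Ee^{-\xi}\le\prod_k\Big|\frac{1-\zeta_k}{1+\bar\zeta_k}\Big|\le e^{-c'N/m^2}.$$
The difficulty in the proposition is positivity. Zero sets of Laplace transforms of positive measures on a half-line have been studied by Ostrovskii (1988) and by Katkova and Vishnyakova (2001). We need the quantitative statement above and prove it directly.

## 4. Slowest rates when the $T_i$'s are observed

Let $V^*=\sum_{k\ge1}k^{-2}U^{(k)}$, where the $U^{(k)}$ are independent and uniform on $[0,1]$. The derivative of the density of $k^{-2}U^{(k)}$ is a measure of total variation $2k^2$. Hence $V^*$ has a compactly supported density in $C^\infty(\mathbb R)$, and
$$\|f_{V^*}^{(J)}\|_1\le2^J(J!)^2,\qquad J\ge1.\tag{7}$$

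**Theorem 4.1.**

1. *For every noise pair, the sequence $(R_n^T)$ satisfies* (B). *Moreover,*
$$R_n^T=o\big((\log\log n\,\log\log\log n)^{-s/2}\big).$$
2. *Let $V=V^*$. For every rate $(\psi_n)$ satisfying* (B) *and every $\varepsilon\in(0,1]$, there is an $\varepsilon$-uniform $U$ such that $R_n^T\ge\psi_n$ for all large $n$.*

The extra logarithm arises as follows. The noise $U$ carries a perturbation of $f$ located near $x=m$ into the interval $[0,me^{-L}]$, where $L$ is almost as large as $m^2$. A small correction then cancels exponentially many moments of the image. A smooth additive noise applied afterwards leaves a trace that is doubly exponentially small in $L$.

## 5. Comparing the two orders

Theorems 3.1(1) and 4.1(2) give at once a separation for a single noise pair.

**Corollary 5.1.** *Let $V=V^*$, $a>s$ and $\varepsilon\in(0,1]$. There is an $\varepsilon$-uniform $U$ such that, for all large $n$,*
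$$R_n^W\le(\log n)^{-s/2}\qquad\text{and}\qquad R_n^T\ge(\log\log n)^{-s/2}(\log\log\log n)^{-a}.$$

With Gamma noise, the slowest rates of the two models coincide. For an individual law of $U$, the gap can still be exponential.

**Theorem 5.1.** *Let $V$ have law $\Gamma(r,\lambda)$, with $r\ge1$ an integer.*

1. *For every law of $U$ on $(0,1]$, the sequence $(R_n^T)$ satisfies* (A).
2. *For every rate $(\psi_n)$ satisfying* (A), *there is a noise $U$ with a density on $(0,1]$ such that, for all large $n$,*
$$R_n^W\le C\Big(\frac{\log n}{n}\Big)^{s/(s+2r+3)}\qquad\text{and}\qquad R_n^T\ge\psi_n .$$

The density constructed in part 2 is unbounded near $0$. We do not claim that the polynomial exponent is optimal.

## 6. Concluding remarks

The theorems characterize the lower bounds that some noise pair can force. They do not give the minimax rate of each individual pair. The case $s\le1$ is not treated.

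The upper bounds use a minimum distance estimator, whose computation we do not discuss. Its analysis is a bound on a modulus of continuity, in the spirit of Donoho and Liu (1991). The proof identifies a number of Laguerre coefficients that can be recovered with negligible error, and the risk is dominated by the remaining coefficients. The lower bounds show that no other method gives a better guarantee over all noises.

## 7. Proofs

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n,m,L$ or on $f\in\mathcal F$. Put $Z=X+V$. For $O\in\{Y,Z,W,T\}$, the map from $f$ to the density $f_O$ of $O$ extends linearly to a map $h\mapsto h_O$. This is a contraction of $\mathbb L^1$ that preserves integrals.

### 7.1. Proof of Lemma 2.1

(1) We have $a_0(f)\le\sqrt2$. As $s>1$, the Cauchy-Schwarz inequality bounds $\sum|a_k(f)|$, and hence $\|f\|_\infty$.

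The recurrence $2x\varphi_k=-(k+1)\varphi_{k+1}+(2k+1)\varphi_k-k\varphi_{k-1}$ gives
$$\int(1+x)^\sigma h^2(x)\,dx\le C\sum_k(1+k)^\sigma a_k^2(h)$$
for $\sigma=2$. The inequality is trivial for $\sigma=0$, so it holds for $0\le\sigma\le2$ by interpolation of weighted $\mathbb L^2$ spaces. Take $\sigma=\min(s,2)$. Since $\sigma-4b>1$, the Cauchy-Schwarz inequality bounds $\int x^{2b}f$.

(2) Direct computation gives
$$(H^{[m]})'=\big(-m^{-1}e^t(H+H')\big)^{[m]},\tag{8}$$
$$\mathcal DH^{[m]}=m\big(e^{-t}H-m^{-2}e^t(H+2H'+H'')\big)^{[m]}.$$
The functions in the large parentheses are of types $(m,q-1)$ and $(m,q-2)$ respectively.

Let $u=\lceil s/2\rceil$, so that $q-2u\ge1$. By (6), $\|H^{[m]}\|^2\le C/m$ and $\|\mathcal D^uH^{[m]}\|^2\le Cm^{2u-1}$. Integrate by parts and use (5). The boundary terms vanish, and we get $a_k(\mathcal D^uH^{[m]})=(2k+1)^ua_k(H^{[m]})$. The inequality $k^s\le m^s(1+(k/m)^{2u})$ concludes. □

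### 7.2. Proof of Theorems 3.1(1), 4.1(1) and 5.1(1)

In this subsection, constants may depend on the noise pair. Let $\nu(d\tau)=d\tau/(\pi(1+\tau^2))$ and fix $\beta\in\{0,b\}$. For $L>1$, define
$$\Lambda(L)=\nu\{\tau:|\mathbb EU^{\beta+i\tau}|<e^{-L}\}+L^{-5/4},\qquad M=M(L)=\Big(\frac{\log L}{1000\,\Lambda(L)}\Big)^{1/2}.$$
The function $\zeta\mapsto\mathbb EU^{\beta+\zeta}$ is analytic and bounded by $1$ in the right half-plane, and continuous on its closure. By (A.1),
$$\int\log\frac1{|\mathbb EU^{\beta+i\tau}|}\,\nu(d\tau)\le\log\frac1{\mathbb EU^{\beta+1}}<\infty .$$
As $\Lambda$ is nonincreasing, it follows that
$$\int_1^\infty\Lambda(L)\,dL<\infty,\qquad \Lambda(L)=o(1/L),\qquad \sqrt L\le M\le L^{2/3}\ \text{ for large }L.\tag{9}$$

**Lemma 7.1.** *Suppose that $\|g\|_\infty+\int(1+x^\beta)|g(x)|\,dx\le C_0$ and*
$$\int_{|\tau|\le2M}\big|\mathcal Mg(\beta+i\tau)\,\mathbb EU^{\beta+i\tau}\big|^2\,\nu(d\tau)\le e^{-6L}.\tag{10}$$
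*If $L$ is large enough, then $|\mathcal Lg(z)|\le Ce^{-M}$ for $|z-1|\le1/2$. The constants depend on $g$ only through $C_0$.*

*Proof.* Let $E=\{|\tau|\le2M:|\mathcal Mg(\beta+i\tau)|>e^{-L}\}$. At a point of $E$, either $|\mathbb EU^{\beta+i\tau}|<e^{-L}$ or the integrand in (10) exceeds $e^{-4L}$. The second set has $\nu$-measure at most $e^{-2L}$, so $\nu(E)\le\Lambda(L)$. The Lebesgue measure of $E$ is therefore at most
$$\pi(1+4M^2)\Lambda(L)\le\ell:=(\log L)/50 .$$

Fix $|\tau|\le M$. The set $[\tau-\ell,\tau+\ell]\setminus E$ lies in $[-2M,2M]$ and has measure at least $\ell\ge1$. Consider the strip $-3/4\le\operatorname{Re}\zeta\le\beta$, on which $\mathcal Mg$ is bounded and continuous, and analytic inside. Seen from $-1/2+i\tau$, the corresponding subset of the right edge has harmonic measure at least $ce^{-5\ell}=cL^{-1/10}$. By (A.1) and (9),
$$|\mathcal Mg(-1/2+i\tau)|\le C\exp(-cL^{9/10})\le Ce^{-M},\qquad|\tau|\le M .$$

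Mellin inversion of the exponential gives
$$\mathcal Lg(z)=\frac1{2\pi}\int\Gamma(\tfrac12-i\tau)\,z^{-1/2+i\tau}\,\mathcal Mg(-\tfrac12+i\tau)\,d\tau .$$
For $|z-1|\le1/2$ we have $|\arg z|\le\pi/6$, so $|\Gamma(\frac12-i\tau)z^{-1/2+i\tau}|\le Ce^{-|\tau|}$. Splitting the integral at $|\tau|=M$ proves the lemma. □

Suppose now that $h$ is a difference of two elements of $\mathcal F$, and that $|\mathcal Lh|\le Ce^{-M}$ on a fixed complex neighbourhood of $1$. By (4) and Cauchy's inequalities, $|a_k(h)|\le C^{k+1}e^{-M}$. For $c$ small enough, we deduce
$$\|h\|^2\le\sum_{k<cM}a_k^2(h)+4D(cM)^{-s}\le CM^{-s}.\tag{11}$$

*The estimator.* For a finite signed measure $\mu$ on $(0,\infty)$, put
$$d(\mu)=\sup_x|\mu((0,x])|+\Big(\int|\mathcal M\mu(i\tau)|^2\,\nu(d\tau)\Big)^{1/2}.$$
This seminorm is at most twice the total variation norm. If $P_n$ is the empirical law of the observations, then $\mathbb E\,d^2(P_n-f_O)\le C/n$. This follows from the Dvoretzky-Kiefer-Wolfowitz inequality and a variance bound.

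Enumerate a countable $\mathbb L^1$-dense subset of $\mathcal F$. Let $\hat f$ be its first element $g$ that minimizes $d(P_n-g_O)$ to within $1/n$, and put $h=\hat f-f$. Then $d(h_O)\le2d(P_n-f_O)+1/n$, so
$$d(h_O)\le n^{-1/4}\tag{12}$$
outside an event of probability at most $Cn^{-1/2}$. Since $\mathcal F$ is bounded in $\mathbb L^2$, that event contributes $O(n^{-1/2})$ to the risk. This is negligible compared with the values of $M^{-s}$ below.

*Model (2).* Take $\beta=0$, $g=h_Z$ and $L=L_n=(\log n)/12$. As $\mathcal Mh_W(i\tau)=\mathcal Mh_Z(i\tau)\,\mathbb EU^{i\tau}$, inequality (12) implies (10). Moreover $\mathcal Lh_Z(z)=\mathcal Lh(z)\,\mathbb Ee^{-zV}$, and the last factor is bounded away from $0$ near $z=1$. Lemma 7.1 and (11) give
$$(R_n^W)^{2/s}\le C\,\Lambda(L_n)/\log L_n .\tag{13}$$
By (9), $\sum\Lambda(L_n)/n<\infty$ and $\Lambda(L_n)=o(1/L_n)$. This proves Theorem 3.1(1).

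*Model (3).* Take $\beta=b$ and $g=h$. Choose $z_n\to\infty$ with $z_n\le n^{1/4}$ and $\mathbb Ee^{-z_nV}\ge n^{-1/8}$ for large $n$. For every $V$, the choice $z_n=c\log n$ works. For Gamma $V$, the choice $z_n=n^c$ works.

By (12) and an integration by parts, $|\mathcal Lh_T(z)|\le n^{-1/4}$ for real $z>0$. Hence $|\mathcal Lh_Y(z)|\le n^{-1/8}$ for $0<z\le z_n$. Since $\int h=0$, Lemma 2.1 also gives $|\mathcal Lh_Y(z)|\le\min(2,Cz^{2b})$ for all $z>0$.

For $\operatorname{Re}\zeta=b$, we have $\int_0^\infty(e^{-zy}-1)z^{-\zeta-1}dz=\Gamma(-\zeta)y^\zeta$. Therefore
$$\big|\Gamma(-\zeta)\,\mathcal Mh(\zeta)\,\mathbb EU^\zeta\big|\le\int_0^\infty z^{-b-1}|\mathcal Lh_Y(z)|\,dz\le C(n^{-1/16}+z_n^{-b})\le Cz_n^{-b}.$$
Put $L=L_n=(b/4)\log z_n$, so that the last bound is $Ce^{-4L}$. By Stirling's formula and (9), $|\Gamma(-\zeta)|^{-1}\le C\exp(4L^{2/3})$ for $|\operatorname{Im}\zeta|\le2M$. Thus (10) holds for large $n$, and we obtain (13) for $R_n^T$ with this $L_n$.

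If $z_n=c\log n$, then (9) gives $\sum\Lambda(L_n)/(n\log n)<\infty$, and Theorem 4.1(1) follows. If $z_n=n^c$, it gives $\sum\Lambda(L_n)/n<\infty$, and Theorem 5.1(1) follows. □

### 7.3. Proof of Proposition 3.1

We multiply the Laplace transform of a Gamma density by a rational function that has the required zeros and is very close to $1$ near the positive axis. A saddle-point bound then gives positivity up to the mean of the Gamma law. A last small correction deals with the tail. Throughout, $m$ is large.

*Step 1: the multiplier.* Put $z_k=\zeta_k+3$ and
$$B_0(z)=\prod_{k=1}^N\frac{z-z_k}{z+\bar z_k}\cdot\frac{z-\bar z_k}{z+z_k},\qquad B(z)=B_0(z)B_0(m^2/z),\qquad y(z)=\frac{2mz}{(z+m)^2}.$$
For $\operatorname{Re}z\ge0$, we have $|B(z)|\le1$ and $|y(z)|\le1$. The function $B$ is invariant under $z\mapsto m^2/z$, and $1/y=1+(z/m+m/z)/2$. Hence $B(z)=F(y(z))$ for a rational function $F$ with real coefficients.

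The set $\{z:|y(z)|\le9/10\}$ is invariant under $z\mapsto m^2/z$. It is the dilation by $m$ of a fixed closed set that does not contain $\pm i$. On this set, each of the $4N$ fractions that make up $B$ is therefore $1+O(1/m)$. For instance, $(z-z_k)/(z+\bar z_k)=1-2(p+3)/(z+\bar z_k)$ and $|z+\bar z_k|\ge cm$. Consequently,
$$e^{-A}\le|F(y)|\le e^A\quad\text{for }|y|\le9/10,\qquad\text{where }A=CN/m\ge\sqrt m .$$

Let $Q$ consist of the terms of degree less than $\lceil20A\rceil$ in the Taylor series of $1/F$ at $0$. The $k$-th coefficient of this series has modulus at most $e^A(10/9)^k$. Summing geometric series, we obtain
$$|1-FQ|\le6e^{2A}(5/6)^{20A}\le6e^{-A}\quad(|y|\le3/4),\qquad |Q|\le10e^{4A}\quad(|y|\le1).$$
Define $\Delta(z)=1-B(z)Q(y(z))$. Then $\Delta(z_k)=1$, and $|\Delta|\le11e^{4A}$ on the closed right half-plane.

Let $\theta\ge0$ and $z=\theta+i(\theta+m)u$ with $u$ real. Put $v=m/(\theta+m)$. If $|u|\le1/5$, then
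$$|y(z)|\le2v(6/5-v)\le18/25<3/4,$$
so that $|\Delta(z)|\le6e^{-A}$. Set $K=\lceil300A\rceil+2$. If $|u|\ge1/5$, then $(1+u^2)^{-(K-2)/2}\le e^{-5A}$. In both cases,
$$(1+u^2)^{-K/2}|\Delta(z)|\le\frac{11e^{-A}}{1+u^2}.\tag{14}$$
We choose the constant $c$ of the proposition so small that $K\le m$.

*Step 2: positivity up to $K/m$.* Let $g_K(t)=m^Kt^{K-1}e^{-mt}/(K-1)!$, whose Laplace transform is $(m/(z+m))^K$. The rational function $(m/(z+m))^K\Delta(z)$ has real coefficients, has all its poles in $\operatorname{Re}z<0$, and is $O(|z|^{-K})$ at infinity. It is thus the Laplace transform of a real, continuous, integrable function $\omega$ on $\mathbb R^+$. Inversion along $\operatorname{Re}z=\theta$ and (14) give
$$|\omega(t)|\le6e^{-A}(\theta+m)\,e^{\theta t}\Big(\frac m{\theta+m}\Big)^K,\qquad\theta\ge0 .$$
The choice $\theta=0$ yields $|\omega|\le\eta:=6me^{-A}$, and $\eta\le1/m$. For $0<t\le K/m$, the choice $\theta=K/t-m$ yields
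$$|\omega(t)|\le6e^{-A}\,\frac{K!\,e^K}{K^K}\,g_K(t)\le6e^{1-A}\sqrt K\,g_K(t)\le g_K(t).$$
Hence $\phi=g_K-\omega$ is nonnegative on $[0,K/m]$. It also satisfies $|\phi-g_K|\le\eta$ everywhere, and $\mathcal L\phi(z_k)=0$.

*Step 3: the tail.* Define
$$\mu(t)=e^{-3t}\phi(t)+6\eta\,e^{-2t}\int_0^te^{-u}\phi(u)\,du .$$
This function is nonnegative on $[0,K/m]$. By the central limit theorem, $\int_0^{K/m}g_K\to1/2$ as $K\to\infty$. So for $t\ge K/m$,
$$\int_0^te^{-u}\phi(u)\,du\ge e^{-1}\int_0^{K/m}g_K-\eta\ge\frac16 ,$$
and then $\mu(t)\ge-\eta e^{-3t}+\eta e^{-2t}\ge0$.

For $\operatorname{Re}\zeta>-2$,
$$\mathcal L\mu(\zeta)=\mathcal L\phi(\zeta+3)\Big(1+\frac{6\eta}{\zeta+2}\Big),$$
which vanishes at each $\zeta_k$. Also $\mathcal L\phi(2)\le1+\eta$ and $\mathcal L\phi(3)\ge e^{-3K/m}-\eta>0$. Let $\xi$ have density $\mu/\mathcal L\mu(0)$. Then
$$\mathbb Ee^\xi=\frac{\mathcal L\mu(-1)}{\mathcal L\mu(0)}\le\frac{(1+\eta)(1+6\eta)}{e^{-3K/m}-\eta}\le\exp(CN/m^2).\qquad\square$$

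### 7.4. Construction of the perturbations

The first lemma turns a perturbation into a lower bound.

**Lemma 7.2.** *Let $q\ge s+3$ be an integer and $h=H^{[m]}-h^1$, with $H$ of type $(m,q)$. Assume that $h^1\in C^q(\mathbb R)$ is supported in $[0,1]$, with derivatives of orders $0,\dots,q$ bounded by $C$. Assume also that $\int h=0$ and $\|h\|^2\ge c/m$. Then*
$$n\|h_O\|_1\le1/2\quad\Longrightarrow\quad R_n^O\ge c'm^{-s},$$
*where $c'$ depends only on $s,D,q$ and the constants in the assumptions.*

*Proof.* Let $G$ be the probability density on $\mathbb R$ proportional to $(\cosh t)^{-q}$. It is of type $(m,q)$, and $|h(x)|\le C_2(G^{[m]}(x)+e^{-x})$ for some $C_2\geq1$. Put
$$f_\pm=(1-C_2\delta)e^{-x}+C_2\delta\,G^{[m]}\pm\delta h,\qquad\delta=c_0m^{(1-s)/2}.$$
These are densities if $2C_2c_0\le1$. By (5), $|h^1|_s\le\|\mathcal D^{\lceil s/2\rceil}h^1\|\le C$. With Lemma 2.1, this gives $|f_\pm|_s\le Cc_0$. So $f_\pm\in\mathcal F$ when $c_0$ is small.

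We have $\|f_+-f_-\|^2\ge4cc_0^2m^{-s}$. The total variation distance between the laws of the two samples is at most $n\delta\|h_O\|_1\le1/2$. Inequality (A.3) concludes. □

Fix $p=\lceil s\rceil+r+3$, where $r$ is the shape of $V$ in the Gamma case and $r=0$ otherwise. Put $\gamma=1/(36(p+1))$. For a constant $C_1$ depending only on $p$, define
$$\mathcal Z(L,m)=\Big\{p+i\Big(m+\frac{\pi k}{2L}\Big):\ k\in\mathbb Z,\ |k|\le C_1L\log L\Big\}.$$

**Lemma 7.3.** *For a suitable $C_1$, the following holds for all large integers $L$ and all $m\in[\sqrt L,L]$. All constants depend only on $p$.*

1. *There is $H$ of type $(m,p)$ such that $h^0=H^{[m]}$ vanishes near $0$ and $\int_1^\infty(h^0)^2\ge c/m$. For every $U\in(0,1]$ with $\mathbb EU^\zeta=0$ on $\mathcal Z(L,m)$, the function $h^0_Y$ is supported in $[0,me^{-L}]$.*
2. *Suppose that such a $U$ has a density bounded by $2$. Then there is $h^1\in C^p(\mathbb R)$, supported in $[0,1]$, with derivatives of orders $0,\dots,p$ bounded by $Ce^{-L/4}$, such that $h=h^0-h^1$ satisfies*
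$$\int h=0,\qquad\|h_Y\|_1\le Ce^{-L/4},\qquad\|h_Y\star f_{V^*}\|_1\le C\,3^{-e^{\gamma L}}.\tag{15}$$

*Proof.* (1) We use a fast decreasing trigonometric polynomial. Products of this kind go back to Ingham (1934); see also Ivanov and Totik (1990). Put $\Theta=4L$, $d_k=\lceil\Theta/k\rceil$ and
$$P_0(t)=\prod_{k=1}^{\Theta}\Big(\frac{\sin(d_k\pi t/\Theta)}{d_k\sin(\pi t/\Theta)}\Big)^{4p}.$$
This is a nonnegative trigonometric polynomial of period $\Theta$. Its degree is $2p\sum_k(d_k-1)\le C_1L\log L$.

The $k$-th ratio has modulus at most $1$, and at most $k/(2|t|)$ when $|t|\le2L$. Hence $P_0(t)\le16^{-p\lfloor|t|\rfloor}\le Ce^{-2p|t|}$ for $|t|\le2L$. When $|t|\le1/4$, the $k$-th ratio is at least $1-(d_k\pi t/\Theta)^2/6\ge1-1/(2k^2)$. So $P_0\ge c$ on $[-1/4,1/4]$.

Let $P$ be the convolution of $P_0$ with a fixed smooth density supported in $[-1/8,1/8]$. It is a trigonometric polynomial with the same period and no larger degree. It satisfies $P\ge c$ on $[-1/8,1/8]$, and $|P^{(l)}(t)|\le Ce^{-2p|t|}$ for $|t|\le2L$ and $l\le p$. By periodicity, these derivatives are bounded on $\mathbb R$.

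Fix a smooth function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set
$$H(t)=\chi(t-L)\,e^{pt}P(t)\cos(mt).$$
Then $H$ is of type $(m,p)$ and $h^0$ vanishes near $0$. Integrating over $|t|\le1/8$ in (6) gives $\int_1^\infty(h^0)^2\ge c/m$.

On $(-\infty,L]$, the function $H$ is the real part of a linear combination of the $e^{\zeta t}$ with $\zeta\in\mathcal Z(L,m)$. Since $\log U\le0$, it follows that $\mathbb EH(t+\log U)=0$ for $t\le L$. Finally,
$$h^0_Y(x)=\mathbb E\big[U^{-1}h^0(x/U)\big]=x^{-1}\,\mathbb EH\big(\log(m/x)+\log U\big),$$
which proves the claim on the support.

(2) The bound on the density gives $\mathbb EU^{-1/2}\le4$ and $\mathbb EU\ge1/4$. As $|H(t)|\le Ce^{-t/2}$ on $\mathbb R$,
$$\|h^0_Y\|_1\le\int_L^\infty\mathbb E|H(t+\log U)|\,dt\le Ce^{-L/2}.$$
Put $J=\lfloor e^{\gamma L}\rfloor$ and $\rho=1/(6J)$. For $0\le j<J$, let $\mu_j=(\mathbb EU^j)^{-1}\int x^jh^0_Y(x)\,dx$. Then $|\mu_j|\le Ce^{-L/2}(4me^{-L})^j$.

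On real polynomials $Q$ of degree less than $J$, define $\Phi(Q)=\sum_{j<J}\mu_jQ^{(j)}(0)/j!$. Below, $\|\cdot\|_\infty$ is the supremum on $[0,\rho]$. By (A.2), $\|Q'\|_\infty\le12J^3\|Q\|_\infty$. Hence
$$|\Phi(Q)|\le Ce^{-L/2}\exp(48J^3me^{-L})\,\|Q\|_\infty\le Ce^{-L/2}\|Q\|_\infty.\tag{16}$$

Let $\varpi(x)=[x(\rho-x)]^{p+1}\mathbf 1_{[0,\rho]}(x)$. By (A.2) again, $|Q|\ge\|Q\|_\infty/2$ on a subinterval of $[0,\rho]$ of length $1/(24J^3)$. Integrating over its middle third gives
$$\|Q\|_\infty^2\le CJ^{6p+9}\int Q^2\varpi.\tag{17}$$

Let $Q_0$ be the polynomial of degree less than $J$ such that $\int QQ_0\varpi=\Phi(Q)$ for all such $Q$. Taking $Q=Q_0$ in (16) and (17) gives $\|Q_0\|_\infty\le CJ^{6p+9}e^{-L/2}$. Set $h^1=Q_0\varpi$. Its derivatives of order at most $p$ are bounded by $CJ^{9p+9}e^{-L/2}\le Ce^{-L/4}$.

By construction, $\int x^jh^1_Y=\mu_j\,\mathbb EU^j=\int x^jh^0_Y$ for $j<J$. So the moments of $h_Y$ of order less than $J$ vanish, and in particular $\int h=0$. Also $h_Y$ is supported in $[0,\rho]$, and $\|h_Y\|_1\le\|h^0_Y\|_1+\|h^1\|_1\le Ce^{-L/4}$. Taylor's formula in $\mathbb L^1$ and (7) now give
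$$\|h_Y\star f_{V^*}\|_1\le\|h_Y\|_1\,\frac{\rho^J}{J!}\,2^J(J!)^2\le C3^{-J}.\qquad\square$$

### 7.5. Proof of Theorems 3.1(2) and 4.1(2)

*The noise.* Put $L_j=2^j$ and
$$n_j=\lceil e^{L_j/5}\rceil\ \text{ for Theorem 3.1},\qquad n_j=\lceil\exp(e^{\gamma L_j})\rceil\ \text{ for Theorem 4.1}.$$
In each case, the weights of the relevant series, (A) or (B), have a sum of order $j2^j$ over $n_{j-2}<n\le n_{j-1}$. Since $(\psi_n)$ is nonincreasing, the sequence
$$\alpha_j=j2^j\,\psi_{n_{j-1}}^{2/s}+j^{-2}$$
is summable. Let $m_j=(j2^j/\alpha_j)^{1/2}$. Then
$$m_j^{-s}\ge\psi_n\qquad\text{for all }n\ge n_{j-1}.\tag{18}$$

For large $j$, we have $j2^j\le m_j^2\le j^32^j$, so $m_j\in[\sqrt{L_j},L_j]$. The set $\mathcal Z_j=\mathcal Z(L_j,m_j)$ has $N_j\asymp j2^j=\alpha_jm_j^2$ points, and their imaginary parts are $m_j+O(j)$. As $\alpha_j\to0$, Proposition 3.1 applies for all $j\ge j_0$, say. It provides independent variables $\xi_j\ge0$ with
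$$\mathbb Ee^{-\zeta\xi_j}=0\ \text{ on }\mathcal Z_j,\qquad\mathbb Ee^{\xi_j}\le e^{C\alpha_j}.$$

Increase $j_0$ so that $\Xi=\sum_{j\ge j_0}\xi_j$ satisfies $\mathbb Ee^\Xi\le1+\varepsilon$. With $U_0$ an independent uniform variable, set
$$U=U_0e^{-\Xi}.$$
Its density $u\mapsto\mathbb E[e^\Xi\mathbf 1\{u\le e^{-\Xi}\}]$ is nonincreasing and bounded by $1+\varepsilon$. By independence, $\mathbb EU^\zeta=0$ on every $\mathcal Z_j$ with $j\ge j_0$.

For large $n$, choose $j$ with $n_{j-1}\le n\le n_j$. Let $h=h^0-h^1$ be given by Lemma 7.3 for $(L_j,m_j)$. Since $h=h^0$ on $[1,\infty)$, we have $\|h\|^2\ge c/m_j$.

*Model (3) with $V=V^*$.* Here $h_T=h_Y\star f_{V^*}$, and (15) gives $n_j\|h_T\|_1\to0$. Lemma 7.2 and (18) yield $R_n^T\ge c\psi_n$.

*Model (2).* Put $\tilde h=(1+\lambda^{-1}\frac d{dx})^rh$, with $\tilde h=h$ if $V=0$. The derivatives of $h$ of order less than $r$ vanish at $0$, so taking Laplace transforms shows that $\tilde h_Z=h$. It follows that
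$$\int\tilde h=0,\qquad\|\tilde h\|\ge\|h\|,\qquad\tilde h_W=h_Y .$$
By (8), $\tilde h$ satisfies the assumptions of Lemma 7.2 with $q=p-r$. By (15), $n_j\|\tilde h_W\|_1\to0$. Hence $R_n^W\ge c\psi_n$.

In both cases, $c$ depends only on $s$, $D$ and the law of $V$. Applying the construction to the rate $(\psi_n/c)$ removes this constant. □

### 7.6. Proof of Theorem 5.1(2)

We keep the objects $n_j,m_j,\xi_j$ and $h=h^0-h^1$ built in Section 7.5 under condition (A). For $i\ge1$, choose $j_i\ge j_0$ such that $\Xi_i=\sum_{j>j_i}\xi_j$ satisfies $\mathbb Ee^{\Xi_i}\le1+e^{-4^i}$. Put
$$K_i=\exp(4^i/b),\qquad\rho_0=1,\qquad\rho_i=\min\big(\rho_{i-1}K_i^{-2},\,e^{-L_{j_i}}\big).$$
Let $I$ be an independent label with $\mathbb P(I=i)=2^{-i}$ for $i\geq 1$. The noise is now
$$U=\rho_I\,U_0\,e^{-\Xi_I},$$
and the subscripts $Y,W,T$ below refer to it.

*Lower bound for $T$.* Let $n_{j-1}\le n\le n_j$. The Gamma density has bounded variation on $\mathbb R$, and $\int h_Y=0$. Therefore
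$$\|h_T\|_1\le\int\|f_V(\cdot-y)-f_V\|_1\,|h_Y(y)|\,dy\le C\int y\,|h_Y(y)|\,dy .$$
The contribution of $h^1$ to the last integral is at most $Ce^{-L_j/4}$. For $h^0$, we condition on $I=i$.

- If $j>j_i$, the conditional Mellin transform of $U$ vanishes on $\mathcal Z_j$. By Lemma 7.3(1), the contribution is at most $m_je^{-L_j}\|h^0\|_1\le Cm_je^{-L_j}$.
- If $j\le j_i$, then $U\le e^{-L_j}$. The contribution is at most $e^{-L_j}\int x|h^0(x)|\,dx\le Cm_je^{-L_j}$.

Thus $n_j\|h_T\|_1\to0$. Lemma 7.2 and (18) give $R_n^T\ge c\psi_n$, and the constant is removed as before.

*Upper bound for $W$.* We extract a subsample whose multiplicative noise is almost uniform. Let $S=W/\rho_I$. By Lemma 2.1, $\mathbb E(S^b+S^{-b})\le C$ uniformly on $\mathcal F$. Let $i$ be the least integer with $4^i\ge2\log n$. Then
$$\mathbb P\big(S\notin(1/K_i,K_i)\big)\le Ce^{-4^i}\le Cn^{-2}.$$
So, outside an event of probability $C/n$, all $n$ copies of $S$ lie in $(1/K_i,K_i)$. By the spacing of the sequence $(\rho_l)$, the observations with label $i$ are then exactly those in $(\rho_i/K_i,\rho_iK_i)$.

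Since $2^{-i}\ge(8\log n)^{-1/2}$, Hoeffding's inequality shows that at least $n'=\lfloor n/\log n\rfloor$ labels equal $i$, again outside an event of probability $C/n$. Given the labels, the first $n'$ of these observations, divided by $\rho_i$, are i.i.d. copies of $(X+V)U_0e^{-\Xi_i}$. The density of $U_0e^{-\Xi_i}$ on $[0,1]$ is at most $1+n^{-2}$. Hence the subsample extracted from the data is within $C/n$, in total variation, of an $n'$-sample of $(X+V)U_0$.

Apply to this subsample the estimator (27) of Comte and Genon-Catalot (2017). It multiplies the first $m+1$ empirical Laguerre coefficients by $\mathbf V_m^{-1}\mathbf H_m$, and under uniform noise it is unbiased for $(a_k(f))_{k<m}$. As recalled in Sections 5.1 and 6.2 of that paper, $\|\mathbf V_m^{-1}\|_F^2\le Cm^{2r}$ and $\|\mathbf H_m\|_{\rm op}^2\le3(m+1)^2$. Each empirical coefficient has variance at most $2/n'$. The risk under uniform noise is therefore at most
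$$Dm^{-s}+Cm^{2r+3}/n'.$$

Project the estimator on a ball of $\mathbb L^2$ containing $\mathcal F$, and use the estimator $0$ if fewer than $n'$ observations are selected. The projection does not increase the loss, and it makes the loss bounded. The total variation error then adds only $C/n$ to the risk. The choice $m\asymp(n')^{1/(s+2r+3)}$ completes the proof. □

## Appendix A. Three classical inequalities

**(A.1) Poisson-Jensen inequality** (see Garnett (1981)). Let $F$ be bounded and analytic in a half-plane or a strip, and continuous on its closure. Then $\log|F(\zeta)|$ is at most the integral of $\log|F|$ over the boundary against the harmonic measure at $\zeta$. For the right half-plane and $\zeta=1$, this measure is $\nu$. For a strip of width $w$ and a point at distance $a$ from one edge, its density on that edge, at offset $u$, is
$$\frac{\sin(\pi a/w)}{2w\,[\cosh(\pi u/w)-\cos(\pi a/w)]}.$$

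**(A.2) Markov's inequality.** On an interval of length $\rho$, a polynomial $Q$ of degree at most $J$ satisfies $\|Q'\|_\infty\le(2J^2/\rho)\|Q\|_\infty$.

**(A.3) Le Cam's two-point bound** (see Tsybakov (2009), Chapter 2). Let $P_\pm$ be the laws of the sample under $f_\pm$. Every estimator $\hat f$ satisfies
$$\max_\pm\mathbb E_{f_\pm}\|\hat f-f_\pm\|^2\ge\tfrac18\|f_+-f_-\|^2\big(1-\mathrm{TV}(P_+,P_-)\big).$$
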